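# The Number of Global Layers Needed by (Multi)Set-based Graph Neural Networks of Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks can be made cheaper by replacing tuples of nodes with sets or multisets, and by passing messages only between local neighbors. For ordered pairs, the restriction to local neighbors is known to cost no expressive power on connected graphs. We show that for unordered pairs it does, and that no fixed number of global layers repairs the loss.

For every $t$ we construct two connected unlabeled graphs with $2^{O(t)}$ nodes that (multi)set-based refinement of order two distinguishes with $t$ global iterations, but not with fewer, however many local iterations it performs. The lower bound persists with 1-WL node colors as input and with an isolated star node. The local algorithm on ordered pairs distinguishes the same graphs in a constant number of iterations. Thus an infinite strict hierarchy lies between $\delta$-2-LWL$\{\cdot\}$ and $\delta$-2-WL$\{\cdot\}$, and matching the latter on $n$-node graphs can require $\Omega(\log n)$ global layers. All our separations concern order two.

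# 1 Introduction

Graph neural networks (GNNs) that pass messages between nodes are no more expressive than the 1-dimensional Weisfeiler-Leman algorithm (1-WL). Higher-order GNNs overcome this limit by working with tuples of nodes, at a considerable cost in memory.

Vasileiou [2023] studies cheaper models that work with sets or multisets. The local model $\delta$-$k$-LWL$\{\cdot\}$ exchanges a node of a set only for an adjacent node. The model $\delta$-$k$-WL$\{\cdot\}$ also aggregates, separately, over all other exchanges. That thesis compares these models with ones that do not tell local and global neighbors apart. It does not determine whether the global neighbors are needed.

In this work we answer that question for order two, the only higher order at which the experiments of the thesis could be run on every dataset. We also measure how often the global neighbors have to be used.

## 1.1. Related work

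Morris et al. [2019] introduced set-based GNNs with local and global neighborhoods, together with a hierarchical version whose input features come from an ordinary GNN. The multiset algorithms and the star node considered here are those of Vasileiou [2023]. Zhao et al. [2022] study related unordered algorithms, and Muzychuk et al. [2019] show that symmetrizing the classical Weisfeiler-Leman stabilization can lose information.

For tuples, Morris et al. [2020] proved that a local algorithm enriched with certain global counts is equivalent to $\delta$-$k$-WL on connected graphs. Zhang et al. [2023] showed that for ordered pairs on connected graphs, global aggregation adds nothing to local aggregation. Zhang et al. [2024] characterized the local tuple algorithms by homomorphism counts.

The worst-case iteration number of the tuple-based algorithm is now known up to a constant factor for each fixed dimension [Döring and Neuen, 2026, Curticapean et al., 2026]. Those bounds count all iterations, whereas in our lower bound local iterations are free.

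Our construction borrows three ideas.

- Exchanging one coordinate between two nodes of a Cartesian product is an automorphism of its 2-token graph [Fabila-Monroy and Trujillo-Negrete, 2023]. The corresponding partial transposition of matrices has been used to produce cospectral graphs [Dutta and Adhikari, 2020].
- We couple such exchanges through parity constraints in the manner of Cai et al. [1992].
- Our arrangement of the constraints plays a role similar to that of the one-way switches of Grohe [1999].

The proofs do not depend on these results.

## 1.2. Present work

We allow an algorithm of order two to mix local and global iterations in any order, and we count only the global ones. Our main result, Theorem 4.1.1, gives for every $t$ a pair of graphs for which exactly $t$ global iterations are needed. It holds for sets and multisets, with and without the star node. In particular, the equivalence of local and global aggregation does not carry over from ordered to unordered pairs, even if a constant number of global layers is granted.

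The same construction gives two small labeled examples. A pair on 168 nodes needs exactly one global iteration. A pair on 140 nodes is distinguished by the local algorithm on ordered pairs, but by no number of global iterations on unordered pairs.

We add two simple upper bounds. For sets of order two, $2n$ global iterations always suffice. For every order, local iterations simulate global ones if the star node is joined to all nodes instead of being isolated.

## 1.3. Document structure

Section 2 fixes the notation and the algorithms. Section 3 describes the construction and analyzes what a single iteration can learn about it. Section 4 proves the separations and the upper bounds, and transfers the lower bound to neural architectures. Section 5 concludes.

# 2 Preliminaries

## 2.1. Basic notation

We write $[m]=\{1,\dots,m\}$ and use $\{\!\{\cdot\}\!\}$ for multisets. For $u\in\mathbb F_2^m$ and $I\subseteq[m]$, let $u(I)=\sum_{j\in I}u_j\in\mathbb F_2$. The entrywise product of vectors or matrices is denoted by $\circ$.

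Graphs are finite, simple and undirected. A refinement algorithm is run on two graphs with common color names, and it *distinguishes* them if the color histograms differ. We write $A\sqsubset B$ if $A$ distinguishes all pairs of graphs that $B$ distinguishes, and at least one more.

## 2.2. (Multi)Set based refinement algorithms

Two $k$-element sets or multisets $S,T$ of nodes are *neighbors* if $|S\cap T|=k-1$. They are *local* neighbors, $T\overset{L}{\sim}S$, if the two exchanged nodes are adjacent. Otherwise they are *global* neighbors, $T\overset{G}{\sim}S$.

The initial color of $S$ is the isomorphism type of the labeled subgraph that it induces, with multiplicities recorded. A **local iteration** replaces a coloring $C$ by

$$C'(S)=\Big(C(S),\ \{\!\{C(T)\mid T\overset{L}{\sim}S\}\!\}\Big).$$

A **global iteration** replaces it by

$$C'(S)=\Big(C(S),\ \{\!\{C(T)\mid T\overset{L}{\sim}S\}\!\},\ \{\!\{C(T)\mid T\overset{G}{\sim}S\}\!\}\Big).$$

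On sets, $\delta$-$k$-LWL$\{\cdot\}$ repeats the local iteration and $\delta$-$k$-WL$\{\cdot\}$ repeats the global one. The multiset versions carry the suffix $\{\!\{\cdot\}\!\}$. The *star* versions first add to each graph an isolated node $*$ with a label of its own.

For $k=2$ this gives four *variants*: sets or multisets, with or without the star. We call a 2-element set or multiset a *pair* and write it as $\{\!\{x,x'\}\!\}$ in all four.

The tuple algorithm $\delta$-2-LWL colors ordered pairs $(x,x')$. It collects two separate multisets of colors, one from moving $x$ along an edge and one from moving $x'$.

**Definition 1.** A *schedule* is a finite sequence of local and global iterations on pairs. The algorithm $\delta$-2-WL$_t\{\cdot\}$ distinguishes two graphs if some schedule with at most $t$ global iterations does. The other three variants are defined in the same way.

In particular, $\delta$-2-WL$_0\{\cdot\}$ is $\delta$-2-LWL$\{\cdot\}$.

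# 3 Layered graphs

A local iteration does not report which of the two nodes has moved. In a Cartesian product it therefore cannot tell which node owns which value of a given coordinate. We design graphs in which this ambiguity is removed for a few coordinates at a time, each time at the price of a global iteration.

## 3.1. Construction

Let $D=\{0,1,3\}\subseteq\mathbb Z_7$. The graph $Y$ has the nodes $(b,p,z)\in\mathbb F_2\times\mathbb Z_7\times\mathbb F_2$. Two nodes $(b,p,z)$ and $(b',p',z')$ are adjacent if

$$b\ne b'\quad\text{and}\quad p+p'\in D.$$

This is the Heawood graph with every node doubled. It is connected and 6-regular, and it has 28 nodes.

In the Cartesian power $Y^m$, an edge changes one coordinate along an edge of $Y$. We write the nodes of $Y^m$ as $y=(b,p,z)$, where $b,p,z$ are now vectors of length $m$.

A **system** consists of a number $m$, a nonempty *final set* $\ell_*\subseteq[m]$, and a list of *equations*. An equation is a pair $(\chi,\ell)$ of disjoint subsets of $[m]$ with $\chi\neq\emptyset$.

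We use two kinds of 0/1 matrices indexed by the nodes of $Y^m$.

- $S_j(y,y')=1$ if $y'$ arises from $y$ by adding $\pm1$ to $p_j$.
- $\Pi_{\chi,\ell,\gamma}(y,y')=1$ if $y'$ arises from $y$ by adding $(-1)^{e_j}$ to $p_j$ for $j\in\ell$, and $g_j$ to $z_j$ for $j\in\chi\cup\ell$, where the bits $e_j,g_j$ satisfy

$$e(\ell)+g(\chi\cup\ell)+b(\chi)=\gamma. \tag{3.1}$$

Both kinds leave $b$ unchanged. If $\chi\cup\ell\ne\emptyset$, all row and column sums of $\Pi_{\chi,\ell,\gamma}$ equal $2^{2|\ell|+|\chi|-1}$, independently of $\gamma$.

For $c\in\mathbb F_2$, the **connectors** of the graph $G_c$ are the matrices $S_1,\dots,S_m$, the matrix $\Pi_{\chi,\ell,0}$ for each equation, and $\Pi_{\emptyset,\ell_*,c}$. The graph $G_c$ consists of copies of $Y^m$, called *layers*, joined as follows.

1. There are three layers $0,1,2$, pairwise joined by the identity matching.
2. Every connector $\Pi$ has its own layer $\lambda_\Pi$. It is joined to layer 2 by the identity matching. Moreover, $(1,y)$ is adjacent to $(\lambda_\Pi,y')$ whenever $\Pi(y,y')=1$.

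We identify the layers and nodes of $G_0$ and $G_1$ in the obvious way. The graphs are connected and differ only in the last connector.

In the *labeled version*, each node is labeled with its layer. For the *unlabeled version*, note that all nodes of a layer $\lambda$ have the same number $r_\lambda$ of neighbors outside it. We attach pendant layers by identity matchings until the numbers $r_\lambda$ of the original layers are distinct powers of two greater than 1. A pendant layer has $r_\lambda=1$.

In both versions, the number of neighbors that a node of one layer has in another depends only on the two layers. Hence the 1-WL color of a node depends only on its layer.

## 3.2. What an iteration cannot see

Let $x=(\lambda,(b,p,z))$ and $x'=(\lambda',(b',p',z'))$ be nodes of $G_c$. The **type** of $(x,x')$ is

$$\operatorname{tp}(x,x')=(c,\lambda,\lambda',b,\Delta,d,\zeta),$$

where $\Delta=b+b'$ and

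$$(d_j,\zeta_j)=\begin{cases}(p'_j-p_j,\ z_j+z'_j)&\text{if }\Delta_j=0,\\ (p'_j+p_j,\ 0)&\text{if }\Delta_j=1.\end{cases}$$

Given a type and a node $x$ matching its entries $c,\lambda,b$, exactly $2^{|\Delta|}$ nodes $x'$ complete $x$ to that type. Here $|\Delta|$ is the number of ones in $\Delta$.

A **symmetry** of the system is a vector $\theta=(u,v)\in\mathbb F_2^m\times\mathbb F_2^m$ with

$$v(\chi)=u(\ell)\qquad\text{for every equation }(\chi,\ell). \tag{3.2}$$

The symmetries form a group under addition, which acts on types by

$$c\mapsto c+u(\ell_*),\qquad b\mapsto b+v+\Delta\circ u,\qquad d_j\mapsto-d_j\ \text{ if }u_j=1\text{ and }\Delta_j=0.$$

All other entries stay fixed. Intuitively, $u_j$ exchanges the $j$-th coordinates of the two nodes, and $v_j$ exchanges the two sides of the $j$-th copy of $Y$.

A *move* replaces one entry of an ordered pair by an adjacent node.

**Lemma 3.2.1.** *Let $\theta$ be a symmetry, and let $\operatorname{tp}(\tilde x,\tilde x')=\theta\operatorname{tp}(x,x')$. Then the multiset of types reached by one move from $(\tilde x,\tilde x')$ is the image under $\theta$ of the corresponding multiset for $(x,x')$.*

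*Proof.* **Moves inside a layer.** A move in coordinate $j$ affects only $(b_j,\Delta_j,d_j,\zeta_j)$. We drop the index $j$. The possible results are as follows, with $a$ ranging over $D$.

| Before | Second node moves | First node moves | Multiplicity |
|---|---|---|---|
| $(b,0,d,\zeta)$ | $(b,1,a-d,0)$ | $(b+1,1,a+d,0)$ | twice |
| $(b,1,d,0)$ | $(b,0,a-d,\zeta')$ | $(b+1,0,d-a,\zeta')$ | once for each $\zeta'\in\mathbb F_2$ |

Adding $v_j$ to $b$ commutes with these rules. The bit $u_j=1$ negates $d$ when $\Delta=0$ and flips $b$ when $\Delta=1$. In each row, applying it before a move of one node gives the same results as applying it after a move of the other node. The union of the two columns is therefore respected.

**Moves between layers.** These leave $b$ and $\Delta$ unchanged. We fix the moving entry and the target layer. An identity matching changes only the layer. The connector $S_j$ changes $d_j$ by $+1$ or $-1$, which is compatible with negating $d_j$.

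Now consider $\Pi_{\chi,\ell,\gamma}$, and let $\hat b\in\{b,b+\Delta\}$ belong to the moving node. The moves are indexed by the solutions $(e,g)$ of

$$e(\ell)+g(\chi\cup\ell)+\hat b(\chi)=\gamma+\kappa, \tag{3.3}$$

where $\kappa=0$ when leaving layer 1, and $\kappa=|\ell|\bmod 2$ when entering it. For $j\in\ell$, the move adds $\pm(-1)^{e_j}$ to $d_j$, with a sign that depends only on $\Delta_j$ and on which entry moves. It adds $g_j$ to $\zeta_j$ if $\Delta_j=0$. If $\Delta_j=1$, the bit $g_j$ does not affect the type.

Replace $e_j$ by $e_j+u_j$ for every $j\in\ell$ with $\Delta_j=0$. The modified changes, applied to $(\tilde x,\tilde x')$, produce the $\theta$-image of the type reached from $(x,x')$. It remains to satisfy (3.3) for $(\tilde x,\tilde x')$.

If $\Delta$ vanishes on $\chi\cup\ell$, the left side changes by $u(\ell)+v(\chi)$. For an equation this is zero by (3.2). For the last connector it equals the change of $c$. Thus (3.3) is preserved.

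Otherwise, pick $j\in\chi\cup\ell$ with $\Delta_j=1$. The discrepancy in (3.3) does not depend on $(e,g)$, and we remove it by adding it to $g_j$. This does not alter the resulting type.

In both cases we obtain the required bijection between the moves. ■

**Definition 2.** Let $W$ be a group of symmetries, and let $\mathcal X$ be a family of subsets of $[m]$. The *signature* $\beta_{\mathcal X}(x)$ of a node consists of its layer and the bits $b(\chi)$ for $\chi\in\mathcal X$. It does not record $c$.

A coloring of the pairs of $G_0$ and $G_1$ is *$(W,\mathcal X)$-invariant* if the color of $\{\!\{x,x'\}\!\}$ depends only on the $W$-orbit of $\operatorname{tp}(x,x')$. In the star variants we also require that the color of $\{\!\{x,*\}\!\}$ depends only on $\beta_{\mathcal X}(x)$, and that $\{\!\{*,*\}\!\}$, if present, has the same color in both graphs.

**Lemma 3.2.2.** *The following hold for all $W$ and $\mathcal X$, in all four variants.*

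1. *If node labels depend only on the layer, the initial coloring is $(W,\mathcal X)$-invariant.*
2. *A local iteration preserves $(W,\mathcal X)$-invariance.*
3. *If some $(u,v)\in W$ has $u(\ell_*)=1$, then a $(W,\mathcal X)$-invariant coloring has the same histogram on $G_0$ and $G_1$.*

*Proof.* (1) Symmetries preserve layers. We have $x=x'$ exactly if $\lambda=\lambda'$ and $\Delta,d,\zeta$ all vanish, and symmetries preserve this condition. Two nodes are adjacent exactly if some move makes them equal. By Lemma 3.2.1, adjacency is preserved as well.

(2) For multisets, the moves from $(x,x')$ list the local neighbors of $\{\!\{x,x'\}\!\}$, once each if $x\neq x'$ and twice each otherwise. For sets, we discard the moves that make the entries equal. In both cases Lemma 3.2.1 applies.

The local neighbors of $\{\!\{x,*\}\!\}$ correspond to the neighbors of $x$. Inside its layer, $x$ has six neighbors that flip $b_j$, for each $j$. Its neighbors in any other layer have the same $b$, and their number depends only on the two layers. So $\beta_{\mathcal X}(x)$ determines the multiset of their signatures.

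(3) Each type is realized by $14^m2^{|\Delta|}$ ordered pairs. The given symmetry maps the types of $G_0$ bijectively to those of $G_1$, and it preserves this number, equality of the entries, and colors. Pairs containing $*$ contribute equally because both graphs have the same multiset of signatures. ■

The next lemma bounds the effect of one global iteration.

**Lemma 3.2.3.** *Let $W'\subseteq W$ be groups of symmetries, and let $\mathcal X\subseteq\mathcal X'$. Assume the following.*

*(a) For all $\Delta\in\mathbb F_2^m$, all $w\in\mathbb F_2$, and all $\varepsilon\in\mathbb F_2^m$ with $\varepsilon(\chi)=0$ for every $\chi\in\mathcal X'$, some $(u,v)\in W$ satisfies $v+\Delta\circ u=\varepsilon$ and $u(\ell_*)=w$.*

*(b) For all $(u,v)\in W'$ and $\chi\in\mathcal X'$, the vector $u$ vanishes on $\chi$, and $v(\chi)=0$.*

*Then a global iteration turns a $(W,\mathcal X)$-invariant coloring into a $(W',\mathcal X')$-invariant one.*

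*Proof.* Let $R(x)$ be the multiset of the old colors of all pairs containing $x$.

**Claim 1.** *For $x\ne *$, the multiset $R(x)$ depends only on $\beta_{\mathcal X'}(x)$.*

Let $x\in G_c$ and $\tilde x\in G_{\tilde c}$ have the same signature, with vectors $b$ and $\tilde b$. For each $\Delta$, apply (a) with $\varepsilon=b+\tilde b$ and $w=c+\tilde c$. The resulting symmetry maps the types $\operatorname{tp}(x,\cdot)$ with this $\Delta$ bijectively to the types $\operatorname{tp}(\tilde x,\cdot)$ with this $\Delta$. Each of these types has $2^{|\Delta|}$ completions, and corresponding types have the same color. The symmetry also preserves equality of the entries, which covers the set variants. Finally, $\{\!\{x,*\}\!\}$ and $\{\!\{\tilde x,*\}\!\}$ have the same color because $\mathcal X\subseteq\mathcal X'$. This proves the claim.

The multiset $R(*)$ is the same in both graphs, again because their multisets of signatures agree.

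Let $S=\{\!\{x,x'\}\!\}$. If $x\ne x'$, the colors of all neighbors of $S$ are those in $R(x)$ and $R(x')$ together, less two copies of the color of $S$. If $x=x'$, they are those in $R(x)$, less one copy. Removing the colors of the local neighbors leaves those of the global neighbors.

Hence the new color of $S$ is determined by its color after a local iteration and by the signatures $\beta_{\mathcal X'}$ of its nodes. The former is $(W,\mathcal X)$-invariant by Lemma 3.2.2. By (b), an element of $W'$ changes neither $b(\chi)$ nor $(b+\Delta)(\chi)$ for $\chi\in\mathcal X'$, so it preserves both signatures. ■

## 3.3. What an iteration can see

Call a function on the pairs of $G_0$ and $G_1$ **known** if its value depends only on the current color. Known functions stay known, and any pointwise combination of them is known. If $F$ is known, its sum over the local neighbors is known after a local iteration, and its sum over all neighbors is known after a global iteration.

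After one local iteration, it is known which of the original layers a pair occupies. In the labeled version this is immediate. In the unlabeled version, the initial color and the number of local neighbors determine

$$\deg x+\deg x'=12m+r_\lambda+r_{\lambda'},$$

and a sum of two powers of two determines its summands.

We identify a matrix $M$ with the function that takes the value $M(y,y')$ on $\{\!\{(0,y),(1,y')\}\!\}$ and is zero elsewhere. The identity matrix is known, since it records adjacency.

Call $\chi\subseteq[m]$ **visible** if the matrix $(y,y')\mapsto b'(\chi)$ is known. Call a coordinate **resolved** if it lies in a visible set. Let $B_\chi$ be the adjacency matrix of those edges of $Y^m$ that change a coordinate in $\chi$.

The arguments below involve only pairs of nodes in two different layers, so they apply to all four variants.

**Lemma 3.3.1.** *Let $M$ be a known matrix.*

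1. *For each connector $\Pi$, the product $M\Pi$ is known after three local iterations.*
2. *If $\chi$ is visible, $MB_\chi$ is known after one local iteration.*

*Proof.* (1) The local sum of $M$ at $\{\!\{(0,y),(\lambda_\Pi,y')\}\!\}$ equals $(M\Pi)(y,y')$. Restrict it to this pair of layers. Two further local sums and restrictions carry it along the identity matchings to the layers $\{0,2\}$, and then to $\{0,1\}$.

(2) For $a\in\mathbb F_2$, keep only the columns of $M$ with $b'(\chi)=a$. Take the local sum, and keep only the columns with $b'(\chi)=a+1$. A move contributes exactly if it stays in layer 1 and changes a coordinate in $\chi$. Adding the results for both values of $a$ gives $MB_\chi$. ■

For $L\subseteq[m]$, let $N_L$ be the permutation matrix of the map that adds 1 to $p_j$ for every $j\in L$. The asymmetry of $D$ allows the algorithm to tell $+1$ from $-1$ in a resolved coordinate.

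**Lemma 3.3.2.** *If all coordinates in $L$ are resolved, then $N_L$ is known after $O(|L|)$ local iterations.*

*Proof.* The matrix $N_\emptyset$ is the identity. Suppose that $N=N_{L'}$ is known and that $j\notin L'$ lies in a visible set $\chi$. We obtain $N_{L'\cup\{j\}}$ by a constant number of applications of Lemma 3.3.1.

Fix a row of $N$. Let $y^\circ$ be the position of its entry 1, and let $(b,p,z)$ be the $j$-th coordinate of $y^\circ$. We describe nodes that agree with $y^\circ$ elsewhere by their $j$-th coordinate alone.

An entry of $NB_\chi S_j$ equals 2 exactly if both $S_j$-neighbors of its position are $B_\chi$-neighbors of $y^\circ$. These two nodes differ only in $p_j$, by 2, so both arise from $y^\circ$ by a move in coordinate $j$. The only elements of $D$ that differ by 2 are 1 and 3. Hence the indicator matrix $P$ of the entries equal to 2 marks the two nodes

$$(b+1,\ 2-p,\ z'),\qquad z'\in\mathbb F_2.$$

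Let $E$ be the indicator matrix of the entries of $PB_\chi$ that equal 2. It marks the common neighbors of these two nodes, which are

$$(b,\ q,\ z'),\qquad q\in\{p-2,\ p-1,\ p+1\},\quad z'\in\mathbb F_2.$$

The matrix $NS_j$ marks $(b,p-1,z)$ and $(b,p+1,z)$. The matrix $ES_j$ is nonzero at the first of these and zero at the second. Therefore $N_{L'\cup\{j\}}$ is the indicator of the positions where $NS_j=1$ and $ES_j=0$. ■

**Lemma 3.3.3.**

1. *Let $(\chi,\ell)$ be an equation with all coordinates in $\ell$ resolved. Then $\chi$ is visible after $O(|\ell|+1)$ local iterations, one global iteration, and one further local iteration.*
2. *If all coordinates in $\ell_*$ are resolved, then $O(|\ell_*|)$ further local iterations distinguish $G_0$ and $G_1$.*
3. *The tuple algorithm $\delta$-2-LWL distinguishes $G_0$ and $G_1$ in $O(|\ell_*|)$ iterations.*

*Proof.* (1) By Lemmas 3.3.1 and 3.3.2, the matrix $F=\Pi_{\chi,\ell,0}\circ N_\ell$ becomes known. The entries of $N_\ell$ correspond to $e=0$ and $g=0$ in (3.1). So column $y'$ of $F$ has sum 1 if $b'(\chi)=0$, and sum 0 otherwise.

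This column sum is the sum of $F$ over all neighbors of $\{\!\{(2,y),(1,y')\}\!\}$, which is known after a global iteration. Restrict it to the layers $\{2,1\}$. One local iteration then carries it along the identity matching from layer 2 to layer 0.

(2) In the same way, the function that equals $\Pi_{\emptyset,\ell_*,c}\circ N_{\ell_*}$ on $G_c$ becomes known. It is nonzero on $G_0$ and identically zero on $G_1$. Hence some color occurs only in $G_0$.

(3) The tuple algorithm learns the degrees, and thus the original layers, of both entries. It sums separately over moves of the second entry. So Lemma 3.3.1(1) holds for it, and it can multiply by $B_{[m]}$ without any visibility assumption. The proofs of Lemma 3.3.2 and of part (2) now apply with $\chi=[m]$. ■

# 4 Theoretical results

## 4.1. Algorithms comparison

We now choose a system in which each global iteration resolves exactly one block of coordinates.

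**Theorem 4.1.1.** *For every $t\ge1$ there are connected unlabeled graphs $G_0,G_1$, each with $n=2^{O(t)}$ nodes, such that the following hold.*

1. *In each of the four variants, no schedule with fewer than $t$ global iterations distinguishes them. This remains true if the nodes are labeled with their stable 1-WL colors.*
2. *In each of the four variants, some schedule with $t$ global and $O(t)$ local iterations distinguishes them.*
3. *The tuple algorithm $\delta$-2-LWL distinguishes them in a number of iterations that does not depend on $t$.*

*Proof.* Let $m=6t$. Divide the coordinates into $t$ blocks, and arrange each block as a $2\times3$ array. For $s\in[t]$ and $h\in\{1,2\}$, define

- $\ell_{s,h}$ as row $h$ of block $s$, and
- $\chi_{s,h}$ as the union of columns $h$ and 3 of block $s$.

Put $\ell_{0,h}=\emptyset$. The equations are $(\chi_{s,h},\ell_{s-1,h})$ for all $s$ and $h$, and the final set is $\ell_*=\ell_{t,1}$.

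Take the unlabeled version of the construction. It has $8t+4$ original layers, each with $r_\lambda=O(t)$ before the pendant layers are attached. So $2^{O(t)}$ layers suffice in total, each with $28^{6t}$ nodes.

Statement 3 is Lemma 3.3.3(3), since $|\ell_*|=3$.

For statement 2, suppose that all blocks before block $s$ are resolved. By Lemma 3.3.3(1), one global iteration and $O(1)$ local iterations make both $\chi_{s,1}$ and $\chi_{s,2}$ visible. These sets cover block $s$. After $t$ such steps, Lemma 3.3.3(2) applies.

For statement 1, let $W_i$ be the group of symmetries $(u,v)$ for which $u$ vanishes on the first $i$ blocks. Let $\mathcal X_i=\{\chi_{s,h}\mid s\le i,\ h\in\{1,2\}\}$.

**Claim 2.** *Fix a block $s$, a vector $\Delta$, and bits $a_1,a_2$. There is a vector $u$ supported on block $s$ with*

$$u(\ell_{s,h})=a_h\quad\text{and}\quad(\Delta\circ u)(\chi_{s,h})=0\qquad(h=1,2).$$

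Suppose that this linear system has no solution. Then a nonzero combination of the two functionals $u\mapsto u(\ell_{s,h})$ equals a combination of the two functionals $u\mapsto(\Delta\circ u)(\chi_{s,h})$. The first combination involves a coordinate from every column. The second omits a whole column, because each of $\chi_{s,1}$, $\chi_{s,2}$ and their symmetric difference does. This contradiction proves the claim.

**Claim 3.** *For $0\le i<t$, the assumptions of Lemma 3.2.3 hold with $(W,\mathcal X)=(W_i,\mathcal X_i)$ and $(W',\mathcal X')=(W_{i+1},\mathcal X_{i+1})$.*

For (b), let $(u,v)\in W_{i+1}$ and $s\le i+1$. Then $u$ vanishes on $\chi_{s,h}$, and $v(\chi_{s,h})=u(\ell_{s-1,h})=0$.

For (a), let $\Delta,w,\varepsilon$ be given. Set $u=0$ on the first $i$ blocks. On each block $s>i$, choose $u$ by Claim 2, with row sums $\varepsilon(\chi_{s+1,h})$ if $s<t$, and with row sums $w$ and $0$ if $s=t$. Put $v=\varepsilon+\Delta\circ u$.

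Then $u(\ell_*)=w$, and $v(\chi_{s,h})=\varepsilon(\chi_{s,h})$ for all $s$ and $h$. For $s>i+1$, this value equals $u(\ell_{s-1,h})$ by the choice of $u$. For $s\le i+1$, both values are zero. So $(u,v)$ satisfies (3.2) and lies in $W_i$, which proves the claim.

By Lemmas 3.2.2 and 3.2.3, the coloring after any schedule with $i\le t-1$ global iterations is $(W_i,\mathcal X_i)$-invariant. This includes the case of 1-WL labels, which depend only on the layer. The group $W_i$ contains $(u,0)$ for every unit vector $u$ supported in $\ell_*$. By Lemma 3.2.2(3), the histograms agree. ■

A global iteration refines a local one. Hence $\delta$-2-WL$\{\cdot\}$ distinguishes everything that some schedule distinguishes, and we obtain an infinite hierarchy.

**Corollary 4.1.2.** *For every $t\geq 1$,*

$$\delta\text{-2-WL}\{\cdot\}\ \sqsubset\ \delta\text{-2-WL}_{t}\{\cdot\}\ \sqsubset\ \delta\text{-2-WL}_{t-1}\{\cdot\}.$$

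*The same holds in the other three variants. In particular, $\delta$-2-WL$\{\cdot\}\sqsubset\delta$-2-LWL$\{\cdot\}$.*

The graphs of Theorem 4.1.1 are very large. A single coordinate gives two examples of moderate size.

**Proposition 4.1.3.** *The following hold in all four variants.*

1. *There are two connected labeled graphs on 168 nodes that are distinguished with one global iteration, but not without one.*
2. *There are two connected labeled graphs on 140 nodes that $\delta$-2-LWL distinguishes, but that no schedule distinguishes.*

*Proof.* Let $m=1$ and $\ell_*=\{1\}$, and use the labeled version.

(1) Take the single equation $(\{1\},\emptyset)$, which gives six layers. The symmetry $(u,v)=(1,0)$ has $u(\ell_*)=1$, so local iterations fail by Lemma 3.2.2. One global iteration suffices by Lemma 3.3.3.

(2) Take no equation, which gives five layers. Let $W=W'=\mathbb F_2^2$ and $\mathcal X=\mathcal X'=\emptyset$. Assumption (a) of Lemma 3.2.3 holds with $u=w$ and $v=\varepsilon+\Delta u$, and assumption (b) is empty. So every schedule ends in a $(W,\emptyset)$-invariant coloring, and its histograms agree. The tuple algorithm succeeds by Lemma 3.3.3(3). ■

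## 4.2. Upper bounds

The next result limits how much the lower bound of Theorem 4.1.1 could be raised.

**Proposition 4.2.1.** *If $\delta$-2-WL$\{\cdot\}$ distinguishes two graphs with $n$ nodes each, then so does $\delta$-2-WL$_{2n}\{\cdot\}$.*

*Proof.* Run local iterations until no color class splits, perform one global iteration, and repeat. For a known function $F$, put $\hat F(x)=\sum_{x'\ne x}F(\{x,x'\})$. These functions form a nonzero subspace $K\subseteq\mathbb R^{2n}$, which can only grow.

The sum of $F$ over all neighbors of $\{x,x'\}$ is $\hat F(x)+\hat F(x')-2F(\{x,x'\})$. So a global iteration makes $f(x)+f(x')$ known for every $f\in K$.

If $K$ is the same before two consecutive global iterations, the second one therefore splits no class. The coloring is then stable under global iterations, and it refines every coloring computed by $\delta$-2-WL$\{\cdot\}$. This state is reached after at most $2n$ global iterations. ■

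The isolated star node does not help against our construction. Joining it to all nodes does, at every order. This is the familiar virtual node of Gilmer et al. [2017], added before the graph is transformed.

**Proposition 4.2.2.** *Let $G^+$ be $G$ with a specially labeled node $*$ adjacent to all nodes. If $\delta$-$k$-WL$\{\cdot\}$ distinguishes $G$ and $H$ in $l$ iterations, then $\delta$-$k$-LWL$\{\cdot\}$ distinguishes $G^+$ and $H^+$ in $2l$ iterations. The same holds for multisets.*

*Proof.* Let $S$ avoid $*$. Its local neighbors that avoid $*$ are its local neighbors in $G$. Now consider two consecutive local moves that replace an element of $S$ by $*$, and then replace $*$ by a node of $G$. They reach every neighbor of $S$ in $G$ once, and they reach $S$ itself once for each of its distinct elements.

By induction, the color of $S$ after $2l$ local iterations on $G^+$ determines its color after $l$ global iterations on $G$. Since colors record whether $*$ is present, a difference between the histograms carries over. ■

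## 4.3. Neural architectures

Consider a network of order two that assigns to each pair an initial vector depending on its isomorphism type. The vector may also depend on the embeddings of its nodes computed by an ordinary GNN.

A *local layer* updates the vector of a pair from that vector and the multiset of vectors of its local neighbors. A *global layer* may also use the multiset for the global neighbors. The output is a function of the multiset of final vectors. In Vasileiou [2023], Equation 4.12 describes a local layer, and Equations 4.11 and 4.13 describe global layers.

**Corollary 4.3.1.** *Every such network with fewer than $t$ global layers has the same output on the two graphs of Theorem 4.1.1. This holds for every width, every choice of aggregation and update functions, and every number of local layers. Hence matching $\delta$-2-WL$\{\cdot\}$ on all graphs with at most $n$ nodes requires $\Omega(\log n)$ global layers.*

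*Proof.* The node embeddings of an ordinary GNN are functions of the 1-WL colors. By induction on the layers, the vector of a pair is a function of its color under the schedule with the same sequence of local and global steps. Theorem 4.1.1(1) applies. ■

## 4.4. Future work

We have not closed the gap between $\Omega(\log n)$ and $2n$ global iterations. Our method spends a fixed number of Cartesian factors on each global iteration, so it cannot give more than a logarithmic bound.

We also do not know whether $\delta$-$k$-WL$\{\cdot\}$ is strictly stronger than $\delta$-$k$-LWL$\{\cdot\}$ for $k\ge3$. Our argument does not extend directly, because a third node can serve as a reference that reveals which of the other two has moved.

# 5 Conclusion

At order two, discarding the order of the nodes changes the role of global aggregation. It is redundant for ordered pairs on connected graphs, whereas for sets and multisets each additional global layer strictly increases the expressive power. Multiplicities, an isolated star node, node features from an ordinary GNN, and further local layers do not replace these layers. A star node adjacent to all nodes does replace them, at twice the depth.
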